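# Generic Perturbations of Singular Semidefinite Programs and the Limit Law of the Optimal Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a singular semidefinite program can jump when its coefficient matrices are perturbed. We determine where it goes under a typical perturbation. For every semidefinite program with linearly independent constraints, the primal and dual values have a common limit along almost every direction. The limit is the value of an explicit problem built from the first step of facial reduction, and it never lies strictly inside a duality gap. For Gaussian directions we compute its distribution in terms of conic intrinsic volumes. We also prove that, for almost every equivalent formulation, rounding the data to more and more digits produces optimal values that are equidistributed with respect to such a limit law. Sharp convergence rates are obtained when the primal problem is strictly feasible. The results are applied to an $H_\infty$ control problem.

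## 1 Introduction

A *semidefinite program* (SDP) asks for the optimum of a linear function on an affine section of the positive semidefinite cone. Its optimal value depends continuously on the data if the constraints are linearly independent and both the primal and the dual problem are strictly feasible. SDPs from applications are often *singular*, in the sense that these conditions fail; see [7].

Sekiguchi and Waki [13] showed by examples that the value of a singular SDP can jump when the coefficient matrices move, even if the primal problem is strictly feasible. They proved continuity under a rank condition, provided that the minimal face of the dual problem moves continuously. Their positive results and their counterexamples both concern specially arranged perturbations. Measurement errors and rounding errors are not arranged in this way. We therefore ask:

> Does the optimal value of a singular SDP have a limit under a vanishing random perturbation, and what is its distribution?

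Our first contribution is an answer for every SDP with linearly independent constraints (Theorems 3.1 and 3.2). Duality gaps, unattained values and infeasibility are allowed. The limit exists almost surely. It is obtained by adding linear constraints to either the primal or the dual problem, and a bilinear game between reducing certificates decides which. In the setting of [13], if the dual optimal solution is unique, symmetric noise with a density yields the correct limit with probability at most $1/2$.

The closest work on SDPs with a duality gap is that of Tsuchiya, Lourenço, Muramatsu and Okuno [16, 17]. They keep the coefficient matrices fixed and regularize the constant terms. Their limits lie between the primal and dual values, and fill this interval when both singularity degrees are one. We find that generic perturbations of all the data avoid the interior of this interval.

For linear programs, limit problems with additional constraints appear in Pervozvanskii and Gaitsgori [12] and in Avrachenkov, Burachik, Filar and Gaitsgory [4]. When one side is strictly feasible, our genericity condition is closely related to directional regularity [5, Section 4.2]. Limit laws for linear programs with a random right-hand side are studied in [8]. Voronin [18, Example 3] gives a linear program with one estimated coefficient whose value has a random limit. Exact probabilities for SDPs with entirely Gaussian data are found in [1]. To our knowledge, no general formula was known for the law of the jump at a fixed singular instance. Our tools are Mills' marginal value formula for games [11] and the conic kinematic formula [3].

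Our second contribution describes how the limit is approached. We find the support of its law and show that rounding reproduces such a law as the precision grows (Theorem 4.3). We also obtain sharp convergence rates (Theorem 4.4). For perturbations of the constant terms, rates are controlled by the singularity degree [6, 14]. Here a second singularity degree enters, that of the system defining the reducing certificates.

Section 2 collects preliminaries. Section 3 proves the limit theorems, and Section 4 treats rounding and rates. Section 5 analyzes the control problem of [13], and Section 6 concludes.

## 2 Preliminaries on Semidefinite Programs and Bilinear Forms

### 2.1 Semidefinite Programs and Their Certificates

Let $\mathbb S$ be the space $\mathbb S^n$ of symmetric matrices, or its subspace of block diagonal matrices with prescribed block sizes. Its inner product is $A\bullet B=\operatorname{tr}AB$, and $\mathbb S_+$ is its positive semidefinite cone. Put $[m]=\{1,\dots,m\}$. The data $\mathbf A=(A_0,\dots,A_m,b)$ belong to the Euclidean space $\mathcal D=\mathbb S^{m+1}\times\mathbb R^m$ and define

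$$p(\mathbf A)=\sup\Big\{b^Ty: A_0-\sum_{k\in[m]}y_kA_k\in\mathbb S_+\Big\},\tag{P}$$

$$d(\mathbf A)=\inf\{A_0\bullet X: A_k\bullet X=b_k\ (k\in[m]),\ X\in\mathbb S_+\}.\tag{D}$$

Values and limits are taken in $[-\infty,+\infty]$. We write $p_0\le d_0$ for the values of the unperturbed data. If (P) is strictly feasible and (D) is feasible, then $p_0=d_0$ and (D) has an optimal solution [15, Theorem 4.1].

For $\lambda\in\mathbb R$, define the closed convex cones

$$
\begin{aligned}
C_\lambda&=\{(X,\tau)\in\mathbb S_+\times\mathbb R_+: A_k\bullet X=\tau b_k\ (k\in[m]),\ A_0\bullet X\le\lambda\tau\},\\
W_\lambda&=\Big\{(y,\sigma)\in\mathbb R^m\times\mathbb R_+:\sigma A_0-\sum_k y_kA_k\in\mathbb S_+,\ b^Ty\ge\lambda\sigma\Big\},\\
R&=\{X\in\mathbb S_+:A_k\bullet X=0\ (k\in[m]),\ A_0\bullet X\le0\},\\
N&=\Big\{y\in\mathbb R^m:-\sum_k y_kA_k\in\mathbb S_+,\ b^Ty\ge0\Big\}.
\end{aligned}
$$

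We identify $R$ with $R\times\{0\}\subset C_\lambda$ and $N$ with $N\times\{0\}\subset W_\lambda$. Then

$$C_\lambda=R\quad(\lambda<d_0),\qquad W_\lambda=N\quad(\lambda>p_0).\tag{1}$$

Suppose that $A_1,\dots,A_m$ are linearly independent. Then all four cones are *pointed*, that is, they contain no line. By the usual theorems of the alternative [7], (P) is strictly feasible exactly when $R=\{0\}$, and (D) is strictly feasible exactly when $N=\{0\}$. If (D) is feasible, then $b^Ty=0$ on $N$, and the nonzero elements of $N$ are the reducing certificates for the first step of facial reduction.

Let an affine subspace $L\subset\mathbb S$ meet $\mathbb S_+$. Its *singularity degree* is the least number of facial reduction steps needed to reach the smallest face of $\mathbb S_+$ containing $L\cap\mathbb S_+$.

**Lemma 2.1** (Sturm [14]; see also [10]). *If $L$ has singularity degree $s$, then for every bounded set $B\subset\mathbb S$ there is $\kappa>0$ with*

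$$\operatorname{dist}(X,L\cap\mathbb S_+)\le\kappa\big(\operatorname{dist}(X,L)+\operatorname{dist}(X,\mathbb S_+)\big)^{2^{-s}}\qquad(X\in B).$$

### 2.2 Bilinear Forms on Pairs of Cones

Let $C,W$ be closed convex cones in Euclidean spaces. We say that a bilinear form $G$ has

- *negative type* on $(C,W)$ if some $x\in C$ satisfies $G(x,w)<0$ for all $w\in W\setminus\{0\}$;
- *positive type* on $(C,W)$ if some $w\in W$ satisfies $G(x,w)>0$ for all $x\in C\setminus\{0\}$.

Both conditions are open in $G$. If neither holds, we say that $G$ has a *tie*.

**Lemma 2.2.** *If $W$ is pointed, then $G$ fails to have negative type exactly when some $w\in W\setminus\{0\}$ satisfies $G(\cdot,w)\ge0$ on $C$. If $C$ is pointed, then $G$ fails to have positive type exactly when some $x\in C\setminus\{0\}$ satisfies $G(x,\cdot)\le0$ on $W$.*

*Proof.* Write $G(x,w)=\langle Mx,w\rangle$. Negative type means that $MC$ meets the interior of the polar cone $W^\circ$. This interior is nonempty. If the two sets are disjoint, a separating hyperplane gives the required $w\in W^{\circ\circ}=W$. The converse is immediate. For the second statement, exchange the cones and replace $G$ by $-G$. ∎

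For the space of all bilinear forms, ties are known to be negligible; see [2, Proposition 2.6]. We need a version for subspaces.

**Lemma 2.3.** *Let $C,W$ be pointed, and let $\mathcal G$ be a linear space of bilinear forms. Suppose that for all nonzero $x\in C$ and $w\in W$, some $G\in\mathcal G$ has $G(x,w)\ne0$. Then almost no $G\in\mathcal G$ has a tie.*

*Proof.* We may assume that both cones are nonzero. For nonempty compact convex sets $S,T$, put

$$\operatorname{val}(G;S,T)=\min_{x\in S}\max_{w\in T}G(x,w).$$

By the minimax theorem, the saddle points form a product $S_G\times T_G$ of nonempty compact convex sets, on which $G$ equals this value. Mills' formula states that

$$\lim_{t\downarrow0}\frac{\operatorname{val}(G+tH;S,T)-\operatorname{val}(G;S,T)}t=\operatorname{val}(H;S_G,T_G).\tag{2}$$

To verify it, take $x\in S_G$ and $w_t\in T_{G+tH}$. Then

$$\operatorname{val}(G+tH;S,T)\le(G+tH)(x,w_t)\le\operatorname{val}(G;S,T)+tH(x,w_t).$$

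All cluster points of $w_t$ lie in $T_G$, so the upper limit in (2) is at most $\max_{T_G}H(x,\cdot)$. Minimizing over $x$ gives one inequality. Exchanging the two players gives the other.

Call $(S,T)$ *neutral* if $\operatorname{val}(G;S,T)=0$ for every $G\in\mathcal G$. Choose compact convex bases $S^0$ of $C$ and $T^0$ of $W$. The function $f(G)=\operatorname{val}(G;S^0,T^0)$ is Lipschitz on $\mathcal G$ and vanishes at every tie. Suppose that its zero set has positive measure. By Rademacher's theorem, $f$ is differentiable at some density point of that set, and its derivative there is zero. Hence (2) provides a neutral pair of subsets of $S^0$ and $T^0$.

Among such pairs choose $(S,T)$ with $\dim S+\dim T$ minimal. For each $G\in\mathcal G$, the pair $(S_G,T_G)$ is again neutral by (2). Thus $S_G,T_G$ have the same affine hulls as $S,T$. Since $G$ vanishes on $S_G\times T_G$, it vanishes on $S\times T$. This holds for all $G\in\mathcal G$, contrary to the hypothesis. ∎

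Let $v_0(K),v_1(K),\dots$ denote the *conic intrinsic volumes* of a closed convex cone $K\subset\mathbb R^\nu$. For polyhedral $K$, $v_i(K)$ is the probability that the projection of a standard Gaussian vector onto $K$ lies in the relative interior of an $i$-dimensional face. The definition extends by continuity. These numbers sum to one, do not change when the ambient space is enlarged, and satisfy $v_i(K^\circ)=v_{\nu-i}(K)$.

If $K$ is not a subspace, $K'\subset\mathbb R^\nu$ is a closed convex cone and $Q$ is a Haar orthogonal matrix, the kinematic formula [3, Section 5] reads

$$\mathbb P(QK\cap K'\ne\{0\})=2\sum_{i+l-\nu\in\{1,3,5,\dots\}}v_i(K)v_l(K').\tag{3}$$

Define

$$\Phi(C,W)=2\sum_{i-j\in\{1,3,5,\dots\}}v_i(C)v_j(W).$$

The next lemma concerns the biconic feasibility problem of Amelunxen and Lotz [2]. We claim no novelty for it and include its derivation from (3).

**Lemma 2.4.** *Let $C,W$ be pointed, and let $G(x,w)=\langle Mx,w\rangle$, where $M$ has independent standard Gaussian entries. Then $G$ fails to have positive type with probability $\Phi(C,W)$, and fails to have negative type with probability $\Phi(W,C)$.*

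*Proof.* By symmetry it suffices to prove the first claim, which is trivial if $C=\{0\}$. Otherwise let $\Omega$ be the set of matrices whose forms do not have positive type. It is closed and invariant under positive scaling. Its boundary consists of ties and is null by Lemma 2.3.

Embed $C$ and $W$ in $\mathbb R^\nu$ by appending zeros. Let $Q'$ be the upper left block of $Q$ of the same size as $M$. By Lemma 2.2, $Q'\in\Omega$ exactly when $QC\cap W^\circ\ne\{0\}$. By (3), this has probability $\Phi(C,W)$ for every large $\nu$. Finally, $\sqrt\nu\,Q'$ converges in law to $M$, as one sees by generating $Q$ through Gram–Schmidt orthogonalization of Gaussian columns. ∎

## 3 Main Result

### 3.1 The Limit of the Optimal Value

From now on we make one standing assumption.

**Condition 1.** The matrices $A_1,\dots,A_m$ are linearly independent.

A *direction* is an element $\mathbf E=(E_0,\dots,E_m,e)$ of $\mathcal D$. For $x=(X,\tau)$ and $w=(y,\sigma)$, put

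$$G_{\mathbf E}(x,w)=\sigma E_0\bullet X+\sum_{k\in[m]}y_k(\tau e_k-E_k\bullet X).$$

We associate two problems with $\mathbf E$:

$$\hat p(\mathbf E)=\sup\Big\{b^Ty: y\text{ is feasible for (P)},\ \Big(E_0-\sum_ky_kE_k\Big)\bullet X\ge0\ \ (\forall X\in R)\Big\},\tag{$\hat P$}$$

$$\hat d(\mathbf E)=\inf\Big\{A_0\bullet X: X\text{ is feasible for (D)},\ \sum_ky_k(e_k-E_k\bullet X)\le0\ \ (\forall y\in N)\Big\}.\tag{$\hat D$}$$

Clearly $\hat p\le p_0\le d_0\le\hat d$. Set

$$V(\mathbf E)=\begin{cases}\hat d(\mathbf E)&\text{if $G_{\mathbf E}$ has positive type on $(R,N)$},\\ \hat p(\mathbf E)&\text{otherwise.}\end{cases}$$

The choice between the cases depends only on $E_1,\dots,E_m$. If (P) is strictly feasible, then $V=\hat d$. All these functions are semialgebraic, hence measurable. We call $\mathbf E$ *regular* if

$$\lim_{t\downarrow0,\ \mathbf E'\to\mathbf E}p(\mathbf A+t\mathbf E')=\lim_{t\downarrow0,\ \mathbf E'\to\mathbf E}d(\mathbf A+t\mathbf E')=V(\mathbf E).$$

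In that case every path $\mathbf A+t\mathbf E+o(t)$ gives the same limit.

A subspace $\mathcal E\subset\mathcal D$ is *admissible* if the following holds for every $\lambda$: whenever $x,w$ are nonzero and $(x,w)$ belongs to $C_\lambda\times N$ or $R\times W_\lambda$, some $\mathbf E\in\mathcal E$ has $G_{\mathbf E}(x,w)\ne0$.

The whole space $\mathcal D$ is always admissible. The subspace $\{E_0=O,\ e=0\}$ is admissible if $b\ne0$ and either $R=\{0\}$ or $A_0\notin\mathbb S_+$. Indeed, these assumptions force $X\ne O$ and $y\ne0$ in every such pair.

**Theorem 3.1.** *In every admissible subspace, and in particular in $\mathcal D$, almost every direction is regular. For these directions the limit of the optimal value does not belong to the open interval $(p_0,d_0)$.*

**Theorem 3.2.** *Let $\mathbf E$ be a standard Gaussian vector in $\mathcal D$. For real $\lambda$,*

$$\mathbb P(V(\mathbf E)\le\lambda)=\Phi(C_\lambda,N)\quad\text{if }\lambda\ge p_0,$$

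$$\mathbb P(V(\mathbf E)\ge\lambda)=\Phi(W_\lambda,R)\quad\text{if }\lambda\le d_0.$$

Since $p_0\le d_0$, these formulas determine the entire law, including its masses at $\pm\infty$.

**Corollary 3.3.** *Suppose that (P) is strictly feasible, and that (D) is not strictly feasible and has a unique optimal solution $X^*$. Then $V(\mathbf E)=d_0$ exactly when*

$$(e_k-E_k\bullet X^*)_{k\in[m]}\in N^\circ.$$

*If $\mathbf E$ has an even density on $\mathcal D$, this event has probability at most $1/2$, with equality when $N$ is a ray. For standard Gaussian $\mathbf E$ its probability is $v_0(N)$.*

We compute two laws before giving the proofs. A ray has $v_0=v_1=1/2$, so $\Phi(C,W)=1-v_0(C)$ when $W$ is a ray. A planar cone of angle $\theta$ has $v_0=1/2-\theta/(2\pi)$.

**Example 3.4.** The following problem is from [13, Section 3.1]:

$$\inf\{X_{33}:X_{22}=2,\ 2X_{23}=2,\ X_{11}+2X_{23}=2,\ 2X_{13}=0,\ X\in\mathbb S^3_+\}.$$

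Here $R=\{0\}$, and $N$ is the ray through $(0,1,-1,0)$. The feasible points are

$$X(u)=\begin{pmatrix}0&0&0\\0&2&1\\0&1&u\end{pmatrix},\qquad u\ge\tfrac12.$$

The vector $(X(u),1)$ is the orthogonal sum of a fixed vector of length $\sqrt7$ and $u$ times a fixed unit vector. Thus $C_\lambda$ is planar, and for standard Gaussian $\mathbf E$,

$$\mathbb P(V\le\lambda)=\frac12+\frac1{2\pi}\Big(\arctan\frac\lambda{\sqrt7}-\arctan\frac1{2\sqrt7}\Big)\qquad(\lambda\ge\tfrac12).$$

The limit is the true value $1/2$ with probability $1/2$. It is $+\infty$ with probability about $0.28$. The remaining mass has a truncated Cauchy density.

**Example 3.5.** Consider the problem adapted from Ramana in [17, Example 1.1]:

$$\inf\{X_{11}:X_{11}+2X_{23}=1,\ X_{22}=0,\ X\in\mathbb S^3_+\}.$$

It has $p_0=0$ and $d_0=1$, and the regularizations of [17] reach every point of $[0,1]$ in the limit. Both $R$ and $N$ are rays. For $\lambda\le0$, $W_\lambda$ is the quadrant $\{y_1=0,\ y_2\le0,\ \sigma\ge0\}$. For $\lambda\ge1$, we have $C_\lambda=C_1$. Hence the Gaussian limit takes only the values

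$$-\infty,\quad0,\quad1,\quad+\infty,$$

with respective probabilities $1/4$, $1/4$, $1/2-v_0(C_1)$ and $v_0(C_1)$.

Both theorems will follow from a statement valid for every direction. Define

$$
\begin{aligned}
V_+(\mathbf E)&=\inf\{\lambda:G_{\mathbf E}\text{ has negative type on }(C_\lambda,W_\lambda)\},\\
V_-(\mathbf E)&=\sup\{\lambda:G_{\mathbf E}\text{ has positive type on }(C_\lambda,W_\lambda)\}.
\end{aligned}
$$

**Theorem 3.6.** *For every $\mathbf E\in\mathcal D$, and for both $f=p$ and $f=d$,*

$$\liminf_{t\downarrow0,\ \mathbf E'\to\mathbf E}f(\mathbf A+t\mathbf E')=V_-(\mathbf E),\qquad \limsup_{t\downarrow0,\ \mathbf E'\to\mathbf E}f(\mathbf A+t\mathbf E')=V_+(\mathbf E).$$

Its proof occupies Subsection 3.2. The next lemma links it to $(\hat P)$ and $(\hat D)$.

**Lemma 3.7.** *Let $\lambda\in\mathbb R$.*

1. *Suppose that $G_{\mathbf E}$ has positive type on $(R,N)$. Then $V_-=\hat d$, and $\hat d$ is attained if finite. Moreover, $\hat d\le\lambda$ exactly when $G_{\mathbf E}$ does not have positive type on $(C_\lambda,N)$.*
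2. *Suppose that $G_{\mathbf E}$ has negative type on $(R,N)$. Then $V_+=\hat p$, and $\hat p$ is attained if finite. Moreover, $\hat p\ge\lambda$ exactly when $G_{\mathbf E}$ does not have negative type on $(R,W_\lambda)$.*

*Proof.* For Part 1, Lemma 2.2 shows that positive type on $(C_\lambda,N)$ fails exactly when some unit vector $x=(X,\tau)\in C_\lambda$ satisfies $G_{\mathbf E}(x,\cdot)\le0$ on $N$. By the hypothesis, such an $x$ is not in $R$, so $\tau>0$. The condition therefore says that $(\hat D)$ has a feasible point of value at most $\lambda$. By compactness of the unit sphere, the set of these $\lambda$ is closed. This proves attainment and the equivalence.

If $\lambda<\hat d$, the form has positive type on $(C_\lambda,N)$, hence on $(C_\lambda,W_\lambda)$. If $\lambda>\hat d$, then $W_\lambda=N$ by (1), and positive type fails. Thus $V_-=\hat d$.

For Part 2, negative type on $(R,W_\lambda)$ fails exactly when some unit vector $w=(y,\sigma)\in W_\lambda$ satisfies $G_{\mathbf E}(\cdot,w)\ge0$ on $R$. Now $\sigma>0$, so $y/\sigma$ is feasible for $(\hat P)$ with value at least $\lambda$. The argument continues as above, using $C_\lambda=R$ for $\lambda<\hat p$. ∎

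*Proof of Theorem 3.1.* By (1), for $\lambda\ne p_0$ the pair $(C_\lambda,W_\lambda)$ equals $(C_\lambda,N)$ or $(R,W_\lambda)$. Apply Lemma 2.3 to $\mathcal G=\{G_{\mathbf E}:\mathbf E\in\mathcal E\}$. For almost every $\mathbf E\in\mathcal E$, there is no tie on $(R,N)$, and none on $(C_\lambda,W_\lambda)$ for rational $\lambda\ne p_0$.

Fix such an $\mathbf E$. Theorem 3.6 gives $V_-\le V_+$. Every $\lambda$ strictly between them would give a tie, so $V_-=V_+$. This common value is $V$ by Lemma 3.7, and Theorem 3.6 shows that $\mathbf E$ is regular. The last assertion follows from $\hat p\le p_0$ and $\hat d\ge d_0$. ∎

*Proof of Theorem 3.2.* For $\lambda\ge p_0$ and every $\mathbf E$, we claim that

$$V(\mathbf E)\le\lambda\iff G_{\mathbf E}\text{ does not have positive type on }(C_\lambda,N).\tag{4}$$

If $G_{\mathbf E}$ has positive type on $(R,N)$, this is Lemma 3.7. Otherwise both sides hold, because $V=\hat p\le p_0$ and $R\subset C_\lambda$.

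Next let $\lambda\le d_0$, and let $\mathbf E$ be as in the preceding proof. If $G_{\mathbf E}$ has negative type on $(R,N)$, then $V=V_+=\hat p$. Otherwise $V=\hat d\ge\lambda$, and negative type also fails on $(R,W_\lambda)$. By Lemma 3.7, in both cases $V\ge\lambda$ exactly when negative type fails on $(R,W_\lambda)$.

The restrictions of $G_{\mathbf E}$ to $\{\sigma=0\}$ and to $\{\tau=0\}$ each have a standard Gaussian matrix in orthonormal coordinates. Lemma 2.4 gives both formulas. ∎

*Proof of Corollary 3.3.* Here $V=\hat d\ge d_0=p_0$, and $C_{d_0}$ is the ray through $(X^*,1)$. The criterion follows from (4) and Lemma 2.2. Since $N\ne\{0\}$, its polar lies in a half-space, and equals one when $N$ is a ray. Finally, $\Phi(C_{d_0},N)=v_0(N)$. ∎

### 3.2 Proof of Theorem 3.6

The first lemma holds for arbitrary data, and we shall apply it to the perturbed data.

**Lemma 3.8.** *If $W_\lambda=\{0\}$, then $d(\mathbf A)\le\lambda$. If $C_\lambda=\{0\}$, then $p(\mathbf A)\ge\lambda$.*

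*Proof.* Consider the convex set

$$\{((A_k\bullet X-\tau b_k)_{k\in[m]},\ A_0\bullet X-\lambda\tau+\rho):X\in\mathbb S_+,\ \tau>0,\ \rho\ge0\}.$$

If it misses the origin, some nonzero vector $(-y,\sigma)$ has nonnegative inner product with all its elements. Varying $X,\tau,\rho$ shows that $(y,\sigma)\in W_\lambda$. Hence, if $W_\lambda=\{0\}$, the set contains the origin. The corresponding $X/\tau$ is feasible for (D) with value at most $\lambda$.

If $C_\lambda=\{0\}$, apply Lemma 2.2 to the form $G_{\mathbf A}(x,w)-\lambda\sigma\tau$ on the cones $\mathbb S_+\times\mathbb R_+$ and $\mathbb R^m\times\mathbb R_+$. The form has positive type. Thus some $(y,\sigma)$ makes $\sigma A_0-\sum_ky_kA_k$ positive definite and satisfies $b^Ty>\lambda\sigma$. After a slight increase we have $\sigma>0$, and $y/\sigma$ is feasible for (P) with value greater than $\lambda$. ∎

**Lemma 3.9.** *If $G_{\mathbf E}$ has negative type on $(C_\lambda,W_\lambda)$, then $d(\mathbf A+t\mathbf E')\le\lambda$ for all small $t>0$ and all $\mathbf E'$ near $\mathbf E$. If it has positive type, then $p(\mathbf A+t\mathbf E')\ge\lambda$ for all such $t,\mathbf E'$.*

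*Proof.* For any data and their associated cones, the definitions give

$$
\begin{aligned}
G_{\mathbf A}(x,w)&\le\lambda\sigma\tau&&(x\in C_\lambda,\ w\in\mathbb R^m\times\mathbb R_+),\\
G_{\mathbf A}(x,w)&\ge\lambda\sigma\tau&&(x\in\mathbb S_+\times\mathbb R_+,\ w\in W_\lambda).
\end{aligned}\tag{5}
$$

Let $x\in C_\lambda$ witness negative type. Suppose that there are $t_j\downarrow0$, $\mathbf E_j\to\mathbf E$ and unit vectors $w_j=(y^j,\sigma_j)$ in the cone $W_\lambda$ of the data $\mathbf A+t_j\mathbf E_j$. Applying (5) to the perturbed and the original data gives

$$\lambda\sigma_j\tau\le G_{\mathbf A}(x,w_j)+t_jG_{\mathbf E_j}(x,w_j)\le\lambda\sigma_j\tau+t_jG_{\mathbf E_j}(x,w_j).$$

So $G_{\mathbf E_j}(x,w_j)\ge0$. A cluster point $w$ of $(w_j)$ is a unit vector of $W_\lambda$ with $G_{\mathbf E}(x,w)\ge0$, a contradiction. The perturbed cone $W_\lambda$ is therefore $\{0\}$, and Lemma 3.8 applies.

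If $w$ witnesses positive type, then (5) likewise gives $G_{\mathbf E_j}(x_j,w)\le0$ for unit vectors $x_j$ in the perturbed cones $C_\lambda$. Passing to a cluster point is again contradictory, and Lemma 3.8 applies. ∎

*Proof of Theorem 3.6.* Lemma 3.9 gives $\liminf p\ge V_-$ and $\limsup d\le V_+$. Since $p\le d$, it remains to prove $\limsup p\ge V_+$ and $\liminf d\le V_-$.

Fix $\lambda\ne p_0$. By (1), $\sigma\tau=0$ on $C_\lambda\times W_\lambda$. As $W_\lambda$ is pointed, there is $(a,a_0)$ with $a^Ty+a_0\sigma>0$ on $W_\lambda\setminus\{0\}$. For the direction $\mathbf H=(a_0I,-a_1I,\dots,-a_mI,a)$,

$$G_{\mathbf H}(x,w)=(\tau+\operatorname{tr}X)(a^Ty+a_0\sigma)>0$$

for all nonzero $x\in C_\lambda$ and $w\in W_\lambda$.

If $\lambda<V_+(\mathbf E)$, Lemma 2.2 provides a nonzero $w\in W_\lambda$ with $G_{\mathbf E}(\cdot,w)\ge0$ on $C_\lambda$. Hence $G_{\mathbf E+\epsilon\mathbf H}$ has positive type for every $\epsilon>0$. By Lemma 3.9, $p(\mathbf A+t(\mathbf E+\epsilon\mathbf H))\ge\lambda$ for small $t>0$. Letting $\epsilon\downarrow0$ gives $\limsup p\ge\lambda$.

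If $\lambda>V_-(\mathbf E)$, Lemma 2.2 shows in the same way that $G_{\mathbf E-\epsilon\mathbf H}$ has negative type, and so $\liminf d\le\lambda$. Since $\lambda\ne p_0$ was arbitrary, the proof is complete. ∎

**Remark 3.10.** Suppose that (P) is strictly feasible and (D) is feasible but not strictly feasible. Along a regular direction with finite limit, the proof of Lemma 3.9 shows that the perturbed cone $N$ is $\{0\}$. The minimal face of the perturbed dual is then all of $\mathbb S_+$. Consequently, the hypotheses of [13, Theorem 3.1] hold only along a null set of directions in $\mathcal D$. Continuity itself has Gaussian probability $\Phi(C_{d_0},N)\ge v_0(N)>0$.

## 4 Behavior of the Optimal Value under Small Errors

### 4.1 Noise and Rounding

Suppose that at least one of $R,N$ is nonzero. Let $\Sigma$ be the closure in $[-\infty,+\infty]$ of the union of the following sets:

- $\{A_0\bullet X:X\text{ is feasible for (D)}\}\cup\{+\infty\}$, included if $N\ne\{0\}$;
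- $\{b^Ty:y\text{ is feasible for (P)}\}\cup\{-\infty\}$, included if $R\ne\{0\}$.

**Proposition 4.1.** *If $\mathbf E$ has a density on $\mathcal D$ that is positive near the origin, then the law of $V(\mathbf E)$ has support $\Sigma$.*

*Proof.* If $R=\{0\}$, then $V=\hat d$ always. If $N=\{0\}$, then $V=\hat p$ always. Hence $V\in\Sigma$ in all cases.

Suppose that $N\ne\{0\}$, and choose $a$ with $a^Ty>0$ on $N\setminus\{0\}$. For every linear functional $\varphi$, some direction satisfies $G_{\mathbf E}(x,(y,0))=\varphi(x)\,a^Ty$. Given a feasible point $\bar X$ of value $\mu$ and $\delta>0$, take

$$\varphi(X,\tau)=(\mu-\delta)\tau-A_0\bullet X+\epsilon(\tau+\operatorname{tr}X),$$

where $\epsilon>0$ is so small that $\varphi(\bar X,1)<0$. Since $\varphi>0$ on $C_{\mu-\delta}\setminus\{0\}$, the form has positive type at $\lambda=\mu-\delta$. Since $W_{\mu+\delta}=N$, the point $(\bar X,1)$ witnesses negative type at $\lambda=\mu+\delta$. Thus $\mu-\delta\le V_-\le V_+\le\mu+\delta$ on a nonempty open cone of directions. The choice $\varphi=\tau+\operatorname{tr}X$, which is positive on all of $(\mathbb S_+\times\mathbb R_+)\setminus\{0\}$, gives an open cone on which $V_-=+\infty$.

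Suppose that $R\ne\{0\}$. Put $h(y,\sigma)=\sigma+\operatorname{tr}(\sigma A_0-\sum_ky_kA_k)$. By Condition 1, $h$ is positive at every nonzero $(y,\sigma)$ with $\sigma\ge0$ and $\sigma A_0-\sum_ky_kA_k\in\mathbb S_+$. Use directions with $G_{\mathbf E}((X,0),w)=\varphi(w)\operatorname{tr}X$. For a feasible point $\bar y$ of value $\mu$, take $\varphi=(\mu+\delta)\sigma-b^Ty-\epsilon h$ with $\epsilon>0$ small. Any nonzero $X\in R$ witnesses negative type at $\mu+\delta$, and $(\bar y,1)$ witnesses positive type at $\mu-\delta$. The choice $\varphi=-h$ gives an open cone on which $V_+=-\infty$.

Every nonempty open cone has positive probability, and $V=V_-=V_+$ almost surely. ∎

**Lemma 4.2.** *Let $t_j>0$ and $\mathbf E_j$ be random, and suppose that $(t_j,\mathbf E_j)$ converges in law to $(0,\mathbf E)$, where $\mathbf E$ is almost surely regular. Then $d(\mathbf A+t_j\mathbf E_j)$ converges in law to $V(\mathbf E)$. The same holds for $p$.*

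*Proof.* Extend $(t,\mathbf E')\mapsto d(\mathbf A+t\mathbf E')$ from $t>0$ to $t=0$ by the value $V_+(\mathbf E')$. By Theorem 3.6, the extension is continuous at $(0,\mathbf E)$ for every regular $\mathbf E$. Apply the continuous mapping theorem. The proof for $p$ is identical. ∎

For example, the lemma gives the limit law of the optimal value when $\mathbf A$ is replaced by an asymptotically normal estimate with nonsingular covariance. It also applies to deterministic rounding, as we now show.

For nonsingular $Q\in\mathbb R^{n\times n}$ and $T\in\mathbb R^{m\times m}$, put

$$\mathbf A^{Q,T}=\Big(Q^TA_0Q,\ \Big(\sum_{l\in[m]}T_{kl}Q^TA_lQ\Big)_{k\in[m]},\ Tb\Big).$$

These data describe the same SDP in other coordinates. In particular, $p_0$, $d_0$ and $\Sigma$ are unchanged. Let $V^{Q,T}$ be their limit function. Let $d_j$ be the dual optimal value after each entry of $\mathbf A^{Q,T}$ is rounded to $j$ decimal places.

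**Theorem 4.3.** *Let $\mathbb S=\mathbb S^n$, $A_0\ne O$ and $b\ne0$. For almost every $(Q,T)$, the empirical distribution of $d_1,\dots,d_J$ converges weakly as $J\to\infty$ to the law of $V^{Q,T}(\mathbf U)$. Here the entries of $\mathbf U$ are uniform on $[-1/2,1/2]$ and independent up to symmetry. If $R$ or $N$ is nonzero, every neighborhood of every point of $\Sigma$ contains $d_j$ for a set of indices of positive lower density.*

*Proof.* Identify $\mathcal D$ with $\mathbb R^\nu$ through the upper triangular matrix entries and the vector entries. For $h\in\mathbb Z^\nu\setminus\{0\}$, the polynomial $f_h(Q,T)=h^T\mathbf A^{Q,T}$ has the form

$$f_h(Q,T)=H_0\bullet Q^TA_0Q+\sum_{k,l}T_{kl}\big(H_k\bullet Q^TA_lQ+\eta_kb_l\big),$$

where $(H_0,\dots,H_m,\eta)\in\mathcal D$ is nonzero.

Suppose that $f_h$ is constant, and hence zero. Its first term and every coefficient of $T_{kl}$ then vanish identically in $Q$. Taking $Q=O$ gives $\eta=0$. Taking $Q=uv^T$ gives $(u^TA_0u)(v^TH_0v)=0$ and $(u^TA_lu)(v^TH_kv)=0$ for all $u,v$. Thus all $H_k$ vanish, a contradiction.

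It follows that $\nabla f_h\ne0$ almost everywhere, so preimages of null sets under $f_h$ are null. By Borel's normal number theorem, $(10^j\xi)_j$ is uniformly distributed modulo one for almost every real $\xi$ [9]. Therefore, for almost every $(Q,T)$,

$$\frac1J\sum_{j=1}^J\exp\big(2\pi\mathrm i\,10^jf_h(Q,T)\big)\to0\qquad\text{for all }h\in\mathbb Z^\nu\setminus\{0\}.$$

By Weyl's criterion [9], $(10^j\mathbf A^{Q,T})_j$ is uniformly distributed modulo $\mathbb Z^\nu$.

The rounded data equal $\mathbf A^{Q,T}+10^{-j}\mathbf E_j$, where $\mathbf E_j\in[-1/2,1/2]^\nu$ is congruent to $-10^j\mathbf A^{Q,T}$. If $j$ is chosen uniformly from $\{1,\dots,J\}$, then $(10^{-j},\mathbf E_j)$ converges in law to $(0,\mathbf U)$. Theorem 3.1 and Lemma 4.2 give the first assertion. Proposition 4.1 and the portmanteau theorem give the second. ∎

In particular, suppose that (D) is feasible but not strictly feasible. Then, for almost every formulation, the values $d_j$ do not converge, even though each rounded problem is solved exactly.

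### 4.2 Rate of Convergence

In this subsection (P) is strictly feasible, and (D) is feasible but not strictly feasible. Let $s$ be the singularity degree of the affine space of (D). Let $s'$ be that of

$$L'=\Big\{-\sum_ky_kA_k:b^Ty=0\Big\}.$$

The system $L'\cap\mathbb S_+$ is the first *discriminant system* in the terminology of [13]. Write $g(X)=(e_k-E_k\bullet X)_{k\in[m]}$, so that the perturbed equations read $A_k\bullet X-b_k=t\,g_k(X)$.

**Theorem 4.4.** *If $\mathbf E$ is regular and $V(\mathbf E)<+\infty$, there is $\kappa>0$ such that, for all small $t>0$,*

$$-\kappa\,t^{2^{-s}}\le d(\mathbf A+t\mathbf E)-V(\mathbf E)\le\kappa\,t^{2^{-s'}}.$$

*Proof.* Put $\alpha=2^{-s}$ and $\beta=2^{-s'}$. Since $V_+<+\infty$, the form has negative type on $(C_\lambda,N)$ for some $\lambda$. As $N\ne\{0\}$ and $R=\{0\}$, a witness has $\tau>0$. Thus there are a feasible point $\hat X$ of (D) and $c>0$ with

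$$g(\hat X)^Ty\le-c\|y\|\qquad(y\in N).\tag{6}$$

By Lemma 3.7, $(\hat D)$ has an optimal solution $X^*$.

A fixed strictly feasible point $y^0$ of (P) has perturbed slack at least $\delta I$, for some $\delta>0$ and all small $t$. Hence the perturbed problems have a common value $d_t$, and the dual has an optimal solution $X_t$. These solutions are bounded, because $\delta\operatorname{tr}X_t\le d_t-(b+te)^Ty^0$ and $d_t\to V$.

*Lower bound.* Lemma 2.1 gives feasible points $X'_t$ of (D) with $\|X_t-X'_t\|=O(t^\alpha)$. For $y\in N$,

$$t\,g(X_t)^Ty=\Big(\sum_ky_kA_k\Big)\bullet X_t-b^Ty\le0.$$

Hence $g(X'_t)^Ty\le\kappa_1t^\alpha\|y\|$ on $N$. By (6), the point $(1-\theta)X'_t+\theta\hat X$ with $\theta=\kappa_1t^\alpha/c$ is feasible for $(\hat D)$. Therefore $V\le d_t+O(t^\alpha)$.

*Upper bound.* It suffices to bound $(b+te)^Ty$ for the perturbed primal feasible points $y$ with $(b+te)^Ty\ge V$. All constants below are independent of $y$ and $t$. Pairing the perturbed slack with a feasible point $X$ of (D) gives

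$$(b+te)^Ty\le(A_0+tE_0)\bullet X+t\,g(X)^Ty.\tag{7}$$

Put $r=t\|y\|$. By (7) with $X=\hat X$ and the lower bound on the objective, $|b^Ty|=O(1+r)$. Feasibility of $y$ gives $\operatorname{dist}(-\sum_ky_kA_k,\mathbb S_+)=O(1+r)$. For $y\ne0$, apply Lemma 2.1 to $L'$ and $-\sum_ky_kA_k/\|y\|$. With Condition 1, this yields

$$t\operatorname{dist}(y,N)\le\kappa_2\,t\|y\|\Big(\frac{1+r}{\|y\|}\Big)^\beta\le\kappa_2\,t^\beta(1+r).$$

The resulting bound also holds for $y=0$.

Take $X=(1-\theta)X^*+\theta\hat X$ with $\theta\in[0,1]$. Comparing $y$ with its projection onto $N$ and using (6), we obtain

$$t\,g(X)^Ty\le-c\theta r+\kappa_3t^\beta(1+r),$$

where $\kappa_3$ is independent of $\theta$. Choose $\theta=\kappa_3t^\beta/c$. Then (7) gives $(b+te)^Ty\le V+O(t^\beta)$. ∎

**Example 4.5.** Each exponent is attained on a set of directions of positive measure. Fix $\ell\ge2$ and use the positive semidefinite blocks $\begin{pmatrix}a_i&z_i\\z_i&c_i\end{pmatrix}$, $i\in[\ell]$.

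*(i) The lower bound.* We use a chain of the kind introduced in [14]. Minimize $-z_\ell$ subject to

$$a_1=0,\qquad a_{i+1}-z_i=0\ \ (i<\ell),\qquad c_i=1\ \ (i\le\ell).$$

There is one feasible point, and $d_0=0$, $R=\{0\}$, $s\le\ell$. Let $\mathbf E$ be regular and close to the direction with $E_0=O$ and $g\equiv(1,\dots,1)$.

Set $z_i=(t/2)^{2^{-i}}$ and solve the perturbed equations for the $a_i$ and $c_i$. The solution exists for small $t$ and tends to the feasible point, so every component of $g$ is at least $1/2$ there. Hence $a_i\ge z_i^2$ and $c_i\ge1$, and the solution is feasible. Thus $d_t\le-(t/2)^{2^{-\ell}}+O(t)$. It follows that $V=0$, and the lower bound is attained with $s=\ell$.

*(ii) The upper bound.* Add a scalar block $u\ge0$. Minimize $u+c_\ell$ subject to

$$\sum_ia_i=0,\qquad z_1=0,\qquad z_{i+1}-c_i=0\ \ (i<\ell).$$

On the feasible set only $u$ and $c_\ell$ can be nonzero, and $R=\{0\}$. One reduction step removes all $a_i$, and a second removes $c_1,\dots,c_{\ell-1}$. So $s\le2$.

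Index the constraints by $0,\dots,\ell$. The elements of $L'$ have a zero scalar block and the blocks

$$\begin{pmatrix}-y_0&-y_i/2\\-y_i/2&y_{i+1}\end{pmatrix},\qquad y_{\ell+1}:=0.$$

Reducing them in the order $\ell,\dots,1$ shows that $s'\le\ell$ and that $N$ is the ray through $(-1,0,\dots,0)$.

Let $\mathbf E$ be regular and close to the direction with $E_0=O$, $g_0=u-1$ and $g_1=\dots=g_\ell=1$. On the feasible set, $g_0=\rho_1u+\rho_2c_\ell-\rho_3$ with $(\rho_1,\rho_2,\rho_3)$ close to $(1,0,1)$. The added constraint in $(\hat D)$ is $g_0\ge0$, so $V=\rho_3/\rho_1$.

The perturbed optimal solutions $X_t$ are bounded, and their cluster points are feasible with value $V$. For a small enough neighborhood of directions we therefore have $g_i(X_t)\ge1/2$ for $i\ge1$ and small $t$. With $h=g_0(X_t)$, the entries of $X_t$ satisfy

$$0\le a_i\le th,\qquad z_1\ge t/2,\qquad 0\le c_i\le z_{i+1}\ \ (i<\ell).$$

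Hence $z_i^2\le th\,z_{i+1}$ for $i<\ell$, and $z_\ell^2\le th\,c_\ell$. Iterating gives $t/2\le(th)^{1-2^{-\ell}}c_\ell^{2^{-\ell}}$, and so $h+c_\ell\ge t^{2^{-\ell}}/2$.

All entries other than $u,c_\ell$ are $O(\sqrt t)$. Thus $h=\rho_1u+\rho_2c_\ell-\rho_3+O(\sqrt t)$, and

$$d_t=V+\frac h{\rho_1}+\Big(1-\frac{\rho_2}{\rho_1}\Big)c_\ell+O(\sqrt t)\ge V+\tfrac14t^{2^{-\ell}}-O(\sqrt t).$$

The upper bound is attained with $s'=\ell$. Since $s\le2$, the singularity degree of (D) alone does not control the generic rate.

## 5 Application to a Control Problem

Sekiguchi and Waki [13, Section 5] derive the following SDP from an $H_\infty$ state feedback problem. One maximizes $-y_6$, where $y_6$ bounds the closed-loop $H_\infty$ norm, subject to positive semidefiniteness of

$$\begin{pmatrix}
2y_1+2y_2\\
-y_1+y_2+y_3-y_4&-2y_2-2y_5\\
-2y_1+y_2-2y_4&-2y_2+y_3-2y_5&y_6\\
y_1-2y_2+y_4&y_2-2y_3+y_5&0&y_6\\
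1&1&1&1&y_6\\
1&0&0&0&0&y_6
\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}y_1\\y_2&y_3\end{pmatrix}.$$

Only the lower triangles are shown. They report the value $-\sqrt5$, and the values $-2$ and $-\sqrt2$ after perturbing single entries of $A_5$. We take $\mathbb S=\mathbb S^6\times\mathbb S^2$.

**Proposition 5.1.** *For almost every direction, the limit of the optimal value is*

$$V(\mathbf E)=\inf\{A_0\bullet X:X\text{ is feasible for (D)},\ (E_1-E_4)\bullet X\ge e_1-e_4\}.$$

*If $\mathbf E$ has an even density that is positive near the origin, then $\mathbb P(V=-\sqrt5)=1/2$, and the law of $V$ has support $[-\sqrt5,\sqrt5]\cup\{+\infty\}$.*

*Proof.* If $y\in N$, then $y_6=0$, so the third and fourth rows of the linear part of the first matrix vanish. This gives $y_2=y_3=y_5=0$ and $y_4=-y_1$. Hence $N$ is the ray through $(1,0,0,-1,0,0)$. In particular, Condition 1 holds.

Write a dual feasible point as $X=\operatorname{diag}(Z,S)$. The certificate forces the first rows of $Z$ and $S$ to vanish. The remaining equations are

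$$Z_{22}=Z_{42}-2Z_{32},\qquad S_{22}=4Z_{42}-2Z_{32},\qquad\sum_{i=3}^6Z_{ii}=1.$$

Their homogeneous version has no nonzero positive semidefinite solution, so $R=\{0\}$. Theorem 3.1 gives the formula for $V$.

Let $Z_{ij}=q_i^Tq_j$. The objective is $2q_5^T(q_2+q_3+q_4)$. Using the first equation, we have

$$5(\|q_3\|^2+\|q_4\|^2)-\|q_2+q_3+q_4\|^2=\tfrac32\big\|q_2+q_3-\tfrac32q_4\big\|^2+\tfrac52\big\|q_3+\tfrac12q_4\big\|^2.$$

Consequently,

$$|A_0\bullet X|\le2\sqrt5\,\|q_5\|\,(\|q_3\|^2+\|q_4\|^2)^{1/2}\le\sqrt5.$$

The equality conditions show that $A_0\bullet X=\pm\sqrt5$ exactly when

$$Z=\tfrac1{10}\zeta\zeta^T,\qquad\zeta=(0,4,-1,2,\pm\sqrt5,0)^T,\qquad S=\operatorname{diag}(0,4).$$

Both points are feasible. Thus the dual optimal solution is unique, and the dual objective has range $[-\sqrt5,\sqrt5]$. Apply Corollary 3.3 and Proposition 4.1. ∎

We note three consequences.

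- With positive probability, the computed bound $y_6$ on the $H_\infty$ norm converges to a negative number.
- Regard the problem as an SDP in $\mathbb S^8$. By Theorem 4.3, the rounded values of almost every equivalent formulation accumulate at every point of $[-\sqrt5,\sqrt5]$.
- Perturbations of $A_5$ alone make $G_{\mathbf E}$ vanish on $C_\lambda\times N$. So do the matrix-wise perturbations of the plant studied in [13], since they have $e=0$ and change $A_1,A_4$ only in the first row and column. For all these directions $V_-=-\sqrt5$ and $V_+=+\infty$. They belong to the exceptional null set, and Theorem 3.1 does not determine their limits along straight lines.

## 6 Conclusions

The optimal value of an SDP with linearly independent constraints has a limit along almost every direction of perturbation. The constraints that determine this limit come from the first step of facial reduction. Under Gaussian noise its law is given exactly by intrinsic volumes. Its support contains the whole objective range of each side that lacks strict feasibility, and misses the interior of the duality gap. When the primal problem is strictly feasible, two singularity degrees govern the speed of convergence. Increasing the precision of the data does not remove the jumps.

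Two questions remain open. One is to describe the limit law on subspaces that are not admissible, such as perturbations of the plant in control problems. The other is to find sharp rates when neither the primal nor the dual problem is strictly feasible.
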